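# MINIMAX ADAPTATION BY WEIGHT DECAY AT A CRITICAL DEPTH

Claude

*Autonomous unpublished manuscript*

We show that weight decay in a network of unlimited width can adapt to unknown low-dimensional linear structure at the minimax rate. The network is a sum of ReLU branches, and a branch which reads $k$ projections of the input has depth, or degree of homogeneity, $2+3/k$. We prove an oracle inequality which holds for every design and needs no incoherence condition. With one value of the tuning parameter, it yields the minimax rates, up to a logarithm, for additive, projection pursuit and multi-index models simultaneously. For projection pursuit, the estimator is a five-layer network with ordinary weight decay. Finally, we determine the rate at every other depth and find that shallower and deeper networks both lose a power of the sample size, however they are tuned.

**1. Introduction.** Many regression models escape the curse of dimensionality by depending on a few linear projections of the covariates. Additive models, functional ANOVA models, projection pursuit and multi-index models are all of the form

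$$f^0(x)=c+\sum_{j=1}^J g_j(U_jx),\qquad U_j\in\mathbb R^{k_j\times d}. \tag{1}$$

A $k$-variate function of smoothness $\beta$ has minimax squared error of order $n^{-2\beta/(2\beta+k)}$ [19]. Such rates are attained in (1) by methods which count parameters, such as model selection [2, 3] and networks of calibrated size [17]. Neural networks, however, are commonly made very wide and regularized through the norm of their weights. Bach [1] asked for a single method which adapts to all these models, and showed that norm-regularized networks with one hidden layer have rates whose exponents do not involve $d$. These are not the minimax exponents. Later work obtained minimax rates for norm-regularized networks in the unstructured case $k=d$ [13, 20], and showed that additional linear layers bias weight decay towards multi-index functions [14]. These results leave open whether weight decay alone, with no bound on the width, can attain the minimax rates for (1).

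In this paper, we answer this statistical question. We use an unlimited number of parallel branches, each of unlimited width. At one particular depth, the squared norm of the weights controls an effective number of parameters. The resulting estimator needs no knowledge of $J$, the subspaces, their dimensions or the smoothness of the components. We also show that, for branches of a given input dimension $k<d$, no other depth gives the minimax rate. All results concern global minimizers, and we do not claim that these can be computed efficiently.

**2. Weight decay for parallel networks.** We consider the model

$$Y_i=f^0(x_i)+\varepsilon_i,\qquad i=1,\ldots,n,$$

where $n\ge2$, the $x_i$ are arbitrary points in the unit ball of $\mathbb R^d$, and the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$. We write $(f,g)_n=n^{-1}\sum_if(x_i)g(x_i)$ and $\|f\|_n^2=(f,f)_n$, and use the same notation for vectors in $\mathbb R^n$. The Euclidean norm is $|\cdot|$. Put

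$$\xi^2=\frac{\sigma^2d\log n}{n}.$$

2.1. *The network and its penalty.* A network is a function

$$f_\theta(x)=c_0+\xi\sum_j|c_j|^{L_j-2}\sum_i a_{ji}\,(w_{ji}\cdot U_jx+b_{ji})_+ . \tag{2}$$

Both sums are finite but arbitrarily long. The $j$th term is called a branch. Its matrix $U_j\in\mathbb R^{k_j\times d}$ has orthonormal rows and is fitted along with the other parameters. We call $k_j$ the *rank* and $L_j\ge2$ the *depth* of the branch. For integer $L_j$, the factor $|c_j|^{L_j-2}$ stands for $L_j-2$ scalar linear layers. The power form allows fractional depths as well. The estimator $\hat f=f_{\hat\theta}$ is given by

$$\hat\theta\in\operatorname*{arg\,min}_\theta\ \|Y-f_\theta\|_n^2+\lambda|\theta|^2,\qquad |\theta|^2=\sum_{j\ge1}\Big(c_j^2+\sum_i(a_{ji}^2+|w_{ji}|^2)\Big). \tag{3}$$

The intercept and the biases are not penalized. The *strength* of a branch is

$$v_j=\xi|c_j|^{L_j-2}\sum_i|a_{ji}||w_{ji}|.$$

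Parallel branches are known to turn weight decay into a concave penalty [16, 22]. We need the following version.

PROPOSITION 1. *The minimum of $|\theta|^2$ over rescalings of a network is*

$$\sum_jA(L_j)\,(v_j/\xi)^{2/L_j},\qquad\text{where }1\le A(L)\le3 .$$

*If the depth of a branch is a fixed function of its rank, then (3) has a solution.*

The proofs for this section are collected in Appendix A.

We define the *critical depth* and its exponent by

$$L^*(k)=2+\frac3k,\qquad \gamma_k=\frac2{L^*(k)}=\frac{2k}{2k+3}.$$

In the rest of this section, $L_j=L^*(k_j)$ and (3) is minimized over the ranks too.

To explain this choice, consider one branch $g$ with a fixed projection. Its correlation with the noise is at most of order $n^{-1/2}\|g\|_n^\alpha v^{1-\alpha}$, up to a logarithm, where $\alpha=3/(k+3)$ [20]. Meier, van de Geer and Bühlmann [12, Section 5.2] observed for additive models that such a bound is matched by penalizing the power $\gamma=2(1-\alpha)/(2-\alpha)$ of each smoothness norm, because $a^\alpha b^{1-\alpha}\le a^2+b^\gamma$. Here this power is $\gamma_k$.

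Applying this inequality branch by branch leaves the sum of the squared norms of the branches. That sum cannot be compared with the squared norm of the network, since nearly parallel branches may cancel. Lemma 1 below avoids the comparison.

2.2. *Oracle results.* For a network $f$, with a given division into branches, and for $t>0$, define

$$N_t(f)=\sum_j(v_j/t)^{\gamma_{k_j}}.$$

By Proposition 1, $N_\xi(f_\theta)\le|\theta|^2$, and after rescaling $|\theta|^2\le3N_\xi(f_\theta)$.

LEMMA 1. *There are an absolute constant $C$ and an event $\mathcal S$ of probability at least $1-1/n$ on which, for all networks $f$ and all $\kappa>0$,*

$$2|(\varepsilon,f-f^0)_n|\le\kappa\|f-f^0\|_n^2+\frac{C\xi^2}{\kappa}\big(1+N_{\xi/\kappa}(f)\big).$$

This leads to our main result, in which $f^0$ is arbitrary.

THEOREM 1. *There are absolute constants $C_0$ and $C$ such that the following holds for $\lambda\ge C_0\xi^2$. Let*

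$$\mathcal R=3\inf_\theta\big\{\|f_\theta-f^0\|_n^2+\lambda|\theta|^2\big\}+2\lambda .$$

(i) *On $\mathcal S$, every solution of (3) satisfies*

$$\|\hat f-f^0\|_n^2+\lambda|\hat\theta|^2\le\mathcal R.$$

(ii) *Suppose that the $x_i$ are i.i.d. from any distribution $P$ on the ball, independent of the errors, and that $|f^0|\le B$. Let $T$ denote truncation to $[-B,B]$. With probability at least $1-2/n$,*

$$\|T\hat f-f^0\|_{L_2(P)}^2\le C(1+B^2/\sigma^2)\,\mathcal R .$$

*Both statements remain true if the ranks are restricted in the same way in (3) and in $\mathcal R$.*

To derive rates, let $m_k=(k+3)/2$ and let $\|g\|_{C^\beta}$ be the Hölder norm on $\mathbb R^k$. The variation seminorm $V(g)$ is the infimum of all $v$ such that $g$ is a uniform limit, on the unit ball of $\mathbb R^k$, of functions

$$c+\sum_i\alpha_i(w_i\cdot y+b_i)_+\qquad\text{with}\quad\sum_i|\alpha_i||w_i|\le v.$$

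COROLLARY 1. *Let $\xi\le1$ and $C_0\xi^2\le\lambda\le5C_0\xi^2$. Let $f^0$ be of the form (1), with $J\ge1$ and arbitrary matrices $U_j$ having orthonormal rows. Suppose that for each $j$, either $\|g_j\|_{C^{\beta_j}}\le R$ with $0<\beta_j<m_{k_j}$, or $V(g_j)\le R$, in which case we put $\beta_j=m_{k_j}$. Let $J_0$ be the number of components with $\beta_j\le k_j/2$. Then, for every design,*

$$\mathcal R\le(1+J_0)\sum_{j=1}^JC(k_j,\beta_j,R)\Big(\frac{\sigma^2d\log n}{n}\Big)^{2\beta_j/(2\beta_j+k_j)}.$$

REMARK 1. For fixed $d$ and $J$, this is the minimax rate up to the logarithm; see [19] for Hölder balls and [13, 20] for variation balls. The architecture and $\lambda$ depend only on $n$, $d$ and $\sigma$. When $J_0=0$, the costs of the components simply add, however close their subspaces are. We do not claim that the dependence on $d$ is optimal.

For rank one, neither the constraint on $U_j$ nor the power in (2) is needed.

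COROLLARY 2. *Consider the five-layer networks*

$$f(x)=c_0+\sum_jc_jc_j'\sum_ia_{ji}\,(w_{ji}\,u_j\cdot x+b_{ji})_+ , \tag{4}$$

*where $u_j\in\mathbb R^d$ and the other parameters are scalars. Let $\hat f$ minimize $\|Y-f\|_n^2$ plus $C_0\xi^{8/5}$ times the sum of squares of all parameters other than $c_0$ and the $b_{ji}$. Suppose that $\xi\le1$ and*

$$f^0(x)=\sum_{j=1}^Jg_j(u_j^0\cdot x),\qquad |u_j^0|=1,\quad\|g_j\|_{C^{\beta}}\le1,\quad 1/2<\beta\le2.$$

*Then, on $\mathcal S$,*

$$\|\hat f-f^0\|_n^2\le C(\beta)\,J\Big(\frac{\sigma^2d\log n}{n}\Big)^{2\beta/(2\beta+1)}.$$

2.3. *Comparison with related results.* For Lipschitz losses and Lipschitz functions of $k$ projections, [1] bounds the excess risk by a multiple of $d^{1/2}n^{-1/(k+3)}\log n$. That setting allows general losses, whereas ours is least squares. Yang and Zhou [20] obtain the minimax rate for $k=d$, with a tuning parameter that depends on $\beta$. Corollary 1 covers all $k\le d$ and the same range of smoothness with one tuning parameter. Parkinson, Ongie and Willett [14] characterize the penalty induced by dense linear layers and study its effect on prediction empirically. Zhang and Wang [22] analyze weight decay in parallel networks over Besov classes in the ambient dimension. Their branches have bounded width, and their exponent approaches the minimax one as the depth grows. Our branches have unlimited width, and the minimax exponent is reached at a finite depth.

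The oracle inequality in [12] concerns a convex penalty and fixed coordinates, and assumes a compatibility condition. Our proof instead compares the network with a random sparse function having the same mean. This way of justifying a penalty goes back to Barron and coauthors [4], and the additivity of variances of unbiased approximations is also central in [5]. The approximation of a single branch refines Maurey's sampling argument as in [8, 9], using packings of halfspaces in the spirit of [11, 18]. Its exponent is known from the latter papers. The description of ReLU units by activation patterns is as in [15].

**3. Extensions.**

3.1. *Variable selection.* Suppose that every $U_j$, in (1) and in (2), has at most $d_0$ nonzero columns. Then Theorem 1 and Corollary 1 hold with

$$\xi^2=\sigma^2d_0\log(dn)/n .$$

Indeed, each gated unit constructed in Lemma 2 below then involves at most $d_0$ coordinates. On $n$ points, it lies in one of at most $d^{d_0}(n+1)^{d_0+1}$ linear spaces of dimension at most $d_0+1$. This count, for $n$ and $2n$ points, is the only place where $d$ enters the proofs. Thus sparse additive and ANOVA models with $d\gg n$ are covered without conditions on the design.

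3.2. *Higher smoothness.* Fix an integer $p\ge2$ and use the units $|w|^{1-p}(w\cdot y+b)_+^p$ with $|b|\le2|w|$. Theorem 1 and Corollary 1 then hold, with constants depending on $p$, for

$$L^*(k)=2+\frac{2p+1}k,\qquad m_k=\frac{k+2p+1}2,\qquad \xi^2=\frac{\sigma^2d^p\log n}n .$$

Three changes are needed in Appendix A. A gated unit becomes a polynomial of degree $p$ times the indicator of a halfspace, so it has at most $(d+1)^p$ coefficients. The bound on $\|r_i\|_\mu^2$ in Lemma 2 becomes $C_ph^{2p+1}$. In Lemma 3, Taylor's formula is taken to order $p$, with $H^{p+1}$ in place of $H^2$, and its polynomial part is written as a combination of the functions $(s+b)^p$, $1\le b\le2$. The remaining calculations use only $\gamma_k=2k/(2m_k+k)$. Hence any prescribed bounded range of smoothness can be covered.

**4. On the choice of the depth.** We return to ReLU units and ask what happens away from the critical depth. Fix $1\le k<d$ and $L\ge2$, and let all branches have rank $k$ and depth $L$. The $x_i$ are i.i.d. uniform on $[0,1]^d$, independent of the errors, and $\sigma=1$. Let $\mathcal H$ be the class of functions $g(Ux)$ where $U\in\mathbb R^{k\times d}$ has orthonormal rows and $\|g\|_{C^\beta}\le1$. Write $L^*=L^*(k)$, and define

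$$\Lambda=\frac{kL^*+(d-k)\min(L,L^*)}d,\qquad \Lambda'=\max(\Lambda,L),$$

$$r(L)=\frac{2\beta(\Lambda-1)}{k+3+2\beta(\Lambda'-1)} .$$

THEOREM 2. *Let $0<\beta\le m_k$. There is a constant $b=b(d,k,L,\beta)$ with the following properties.*

(i) *For a deterministic choice of $\lambda$, with probability tending to one uniformly over $f^0\in\mathcal H$, every solution of (3) satisfies*

$$\|\hat f-f^0\|_n^2\le n^{-r(L)}(\log n)^b.$$

(ii) *There are functions $f^0=f_n^0\in\mathcal H$ such that, with probability tending to one, every solution of (3), for every $\lambda>0$, satisfies*

$$\|\hat f-f^0\|_n^2\ge n^{-r(L)}(\log n)^{-b}.$$

Appendix B contains the proof. The function $r$ is strictly increasing on $[2,L^*]$ and strictly decreasing afterwards, and $r(L^*)=2\beta/(2\beta+k)$. Thus $L^*$ is the only depth at which the in-sample error has the minimax exponent. Since (ii) is simultaneous in $\lambda$, it covers every data-driven choice of the tuning parameter. Table 1 gives an example.

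TABLE 1
*Exponent of the squared error under optimal tuning, for $k=1$ and $\beta=2$*

| $L$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| $r(L)$ | $\frac{d+3}{2d+3}$ | $\frac{2d+2}{3d+2}$ | $\frac{3d+1}{4d+1}$ | $\frac45$ | $\frac23$ | $\frac12$ |

The two failures have different causes. Below $L^*$, opening a branch is too cheap, and many branches together fit noise in all $d$ directions. Above $L^*$, enlarging a branch is too cheap. One branch then fits a substantial part of the noise, unless $\lambda$ is so large that the signal is underfitted.

**5. Conclusions.** At depth $2+3/k$, the squared weight norm of a branch of rank $k$ controls the number of units needed to describe it at the noise level. These numbers add across branches under any design. As a result, one weight decay estimator of unlimited width attains the minimax rates, up to a logarithm, for sums of multi-index functions. For a fixed rank $k<d$, every other depth loses a power of $n$. Whether a practical training method finds solutions with these guarantees remains open.

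## APPENDIX A: PROOFS

Constants $c$ and $C$ may change from line to line. They are absolute until Lemma 3.

PROOF OF PROPOSITION 1. Constant units can be moved into $c_0$. Rescaling each remaining unit makes $\sum_i(a_{ji}^2+|w_{ji}|^2)$ equal to its lower bound $2\sum_i|a_{ji}||w_{ji}|$. Homogeneity then gives the formula, with

$$A(L)=\min\{c^2+2z:\ c,z\ge0,\ c^{L-2}z=1\}.$$

The constraint forces $\max(c,z)\ge1$, and $c=z=1$ is feasible. So $1\le A(L)\le3$.

If a branch has more than $n$ units, their vectors of values at the design are linearly dependent. Multiply the units by factors $1+t\alpha_i$, where $\alpha$ is a dependence. The fit is unchanged. On the interval where all factors are nonnegative, the strength is a nonnegative affine function of $t$, so it is minimal at a finite endpoint. There one unit vanishes. The same argument applies to more than $n$ branches, because the penalty is concave in their multipliers. We may therefore use at most $n$ branches of at most $n$ units each. After changing $c_0$, we may also assume $|b_{ji}|\le|w_{ji}|$. The sublevel sets of (3) are now compact. $\square$

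**Proof of Lemma 1.** A *gated unit* is a function $(w\cdot x+b)1\{w'\cdot x+b'>0\}$. Let $\mathcal G_N$ be the set of sums of $N$ gated units. Constants and ReLU units are gated units. We use two standard facts.

(F1) Any $r$ affine functions on $\mathbb R^D$ have at most $\sum_{i\le D}\binom ri\le(r+1)^D$ patterns of positivity.

(F2) For $0<h\le1$ and any probability measure, a class of sets of VC dimension at most $k$ contains at most $e(k+1)(2e/h)^k$ sets whose pairwise symmetric differences have measure greater than $h$ [7].

LEMMA 2. *Let $f$ be a network, $\mu$ a probability measure on the unit ball and $t>0$. There are a random integer $N\ge1$ and a random $u\in\mathcal G_N$, taking finitely many values, such that $\mathbb Eu=f$ on the ball and*

$$\mathbb EN\le1+5N_t(f),\qquad \mathbb E\|u-f\|_\mu^2\le Ct^2N_t(f),$$

*where $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$.*

PROOF. Consider one branch of rank $k$ and strength $v>0$. Put $\nu=(v/t)^{\gamma_k}$, so that

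$$v^2=t^2\nu^{2+3/k}. \tag{5}$$

Units with $b<-|w|$ vanish on the ball. A bias $b>|w|$ can be replaced by $|w|$ at the cost of an additive constant. So, up to a constant, the branch is

$$g=\sum_i\alpha_i(e_i\cdot z)_+,\qquad z=(Ux,1),\quad|z|\le\sqrt2,\quad |e_i|=1,\quad S:=\sum_i|\alpha_i|\le\sqrt2\,v .$$

Let $I$ be a random index with $\mathbb P(I=i)=|\alpha_i|/S$. The random unit $S\operatorname{sign}(\alpha_I)(e_I\cdot z)_+$ has mean $g$ and is bounded by $2v$.

If $\nu<1$, use this unit divided by $\nu$ with probability $\nu$, and zero otherwise. If $1\le\nu<90^k$, average $\lceil\nu\rceil$ independent copies. In both cases, the expected number of units is at most $2\nu$. By (5), the variance is at most $4v^2/\nu\le4\cdot90^3t^2\nu$.

Now let $\nu\ge90^k$ and $h=90\nu^{-1/k}\le1$. Let $\bar\mu$ be the equal mixture of the law of $z$ under $\mu$ and the uniform law on the unit sphere of $\mathbb R^{k+1}$. Write $H_e=\{z:e\cdot z>0\}$. These halfspaces fall into three families, according to the sign of the last coordinate of $e$. That coordinate can be scaled to $-1$, $0$ or $1$, so each family has VC dimension at most $k$, by (F1). By (F2), a maximal $h$-separated subset of the $H_{e_i}$ has at most

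$$3e(k+1)(2e/h)^k\le(90/h)^k=\nu$$

members. For each $i$, choose a member $H_{e_i'}$ with $\bar\mu(H_{e_i}\triangle H_{e_i'})\le h$.

The uniform measure of this symmetric difference is the angle between $e_i$ and $e_i'$ divided by $\pi$. Hence $|e_i-e_i'|\le2\pi h$. The function

$$r_i=(e_i\cdot z)\big(1_{H_{e_i}}(z)-1_{H_{e_i'}}(z)\big)$$

is supported on a set of $\mu$-measure at most $2h$. On that set, $|e_i\cdot z|\le|(e_i-e_i')\cdot z|\le2\sqrt2\pi h$. Thus $\|r_i\|_\mu^2\le16\pi^2h^3$. We have

$$g=g_0+\sum_i\alpha_ir_i,\qquad g_0=\sum_i\alpha_i(e_i\cdot z)1_{H_{e_i'}}(z).$$

Grouping the terms with the same halfspace shows that $g_0$ is a sum of at most $\nu$ gated units. Add to $g_0$ the average of $\lceil\nu\rceil$ independent copies of $S\operatorname{sign}(\alpha_I)r_I$. The result has mean $g$ and uses at most $\nu+2\lceil\nu\rceil\le5\nu$ gated units. Its variance in $L_2(\mu)$ is at most $Cv^2h^3/\nu\le Ct^2\nu$, by (5).

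Finally, approximate the branches independently, and use one more unit for all the constants. The numbers of units add, and by independence so do the variances. $\square$

PROOF OF LEMMA 1. By (F1), halfspaces cut out at most $(n+1)^{d+1}$ subsets of the design. For $u\in\mathcal G_N$, the vector $u-f^0$ therefore lies in one of at most $(n+1)^{(d+1)N}$ fixed subspaces of $\mathbb R^n$, each of dimension at most $D=(d+1)N+1$. The projection of $\varepsilon$ on such a subspace has length greater than $\sigma(\sqrt D+\sqrt{2y})$ with probability at most $e^{-y}$.

Take $y=(d+2)N\log(n+1)$ and sum over the subspaces and over $N$. Outside an event of probability $\sum_{N\ge1}(n+1)^{-N}=1/n$,

$$|(\varepsilon,u-f^0)_n|\le C\xi\sqrt N\,\|u-f^0\|_n\qquad\text{for all }N\ge1,\ u\in\mathcal G_N.$$

This defines $\mathcal S$. On $\mathcal S$,

$$2|(\varepsilon,u-f^0)_n|\le\kappa\|u-f^0\|_n^2+C\xi^2N/\kappa .$$

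Fix an outcome in $\mathcal S$. Apply Lemma 2 with the empirical measure and $t=\xi/\kappa$, and average the last inequality over $(N,u)$. By Jensen's inequality, the mean of the left-hand side is at least $2|(\varepsilon,f-f^0)_n|$. On the right-hand side,

$$\mathbb E\|u-f^0\|_n^2=\|f-f^0\|_n^2+\mathbb E\|u-f\|_n^2 .$$

The two bounds of Lemma 2 complete the proof. $\square$

PROOF OF THEOREM 1. Define

$$\mathcal E(f)=\|Y-f\|_n^2-\|\varepsilon\|_n^2=\|f-f^0\|_n^2-2(\varepsilon,f-f^0)_n .$$

Use Lemma 1 with $\kappa=1/2$, together with $N_{2\xi}(f_\theta)\le|\theta|^2$. If $C_0$ is large enough, then on $\mathcal S$, for all $\theta$,

$$\big|\mathcal E(f_\theta)-\|f_\theta-f^0\|_n^2\big|\le\tfrac12\big(\|f_\theta-f^0\|_n^2+\lambda|\theta|^2+\lambda\big).$$

Inserting this on both sides of $\mathcal E(\hat f)+\lambda|\hat\theta|^2\le\mathcal E(f_\theta)+\lambda|\theta|^2$ proves (i).

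For (ii), write $\|\cdot\|$ for the $L_2(P)$-norm. We use Theorem 11.2 of [6]: for a class of functions bounded by $2B$,

$$\mathbb P\big(\exists g:\|g\|>2\|g\|_n+\eta\big)\le3\mathcal N\exp(-cn\eta^2/B^2),$$

where $\mathcal N$ bounds the covering numbers at radius $c\eta$ in the empirical $L_2$-norm of any $2n$ points.

Apply this to $\{Tu-f^0:u\in\mathcal G_N\}$. On $2n$ points, there are at most $(2n+1)^{(d+1)N}$ choices of the gates. Given the gates, the values of $Tu$ are determined to within $B/n$ by the positivity pattern of at most $Cn^2$ affine functions of the $(d+1)N$ coefficients. By (F1), $\mathcal N\le(Cn)^{3(d+1)N}$ whenever $c\eta\ge B/n$. Take $\eta^2=CB^2Nd\log n/n$ and sum over $N$. With probability at least $1-1/n$, for all $N$ and $u\in\mathcal G_N$,

$$\|Tu-f^0\|^2\le8\|u-f^0\|_n^2+C(B/\sigma)^2\xi^2N .$$

Now apply Lemma 2 to $\hat f$ with $t=\xi$ and $\mu=(P+P_n)/2$, where $P_n$ is the empirical measure. Averaging the inequality

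$$\|T\hat f-f^0\|^2\le2\|Tu-f^0\|^2+2\|u-\hat f\|^2$$

over $(N,u)$ gives

$$\|T\hat f-f^0\|^2\le16\|\hat f-f^0\|_n^2+C(1+B^2/\sigma^2)\,\xi^2(1+|\hat\theta|^2).$$

Part (i) now gives (ii). $\square$

**Proofs of the corollaries.** The next lemma is known; see [10] for (a) and [21] for (b) with $\beta<m$. We include a short proof. We write $H^m$ for the $L_2$ Sobolev space of order $m$.

LEMMA 3. *Let $m=m_k$.*

(a) *For smooth, compactly supported $g$ on $\mathbb R^k$, we have $V(g)\le C(k)\|g\|_{H^m}$.*

(b) *If $\|g\|_{C^\beta}\le1$ and $0<\beta<m$, then for each $K\ge1$ there is a function $g_K$ with*

$$\sup_{|y|\le1}|g(y)-g_K(y)|\le CK^{-\beta},\qquad V(g_K)\le CK^{m-\beta},$$

*where $C=C(k,\beta)$. For $\beta=m$, the same holds with $V(g_K)\le C\log(2K)$.*

PROOF. Fourier inversion in polar coordinates gives

$$g(y)=\int_{|e|=1}g_e(e\cdot y)\,de,\qquad g_e(s)=\frac1{2(2\pi)^k}\int_{\mathbb R}|\rho|^{k-1}\hat g(\rho e)\exp(\mathrm i\rho s)\,d\rho .$$

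The functions $g_e$ are real. For $|s|\le1$,

$$g_e(s)=g_e(-1)+g_e'(-1)(s+1)_++\int_{-1}^1g_e''(b)(s-b)_+\,db .$$

Hence $V(g)\le C\int\|g_e\|_{H^2}\,de$. By Plancherel's theorem,

$$\int\|g_e\|_{H^2}^2\,de\le C\int|\zeta|^{k-1}(1+|\zeta|^2)^2|\hat g(\zeta)|^2\,d\zeta\le C\|g\|_{H^m}^2 .$$

The Cauchy–Schwarz inequality proves (a).

For (b), we may assume that $K$ is a power of two. Multiply $g$ by a smooth cutoff equal to one on the unit ball. Let $g_K$ be the convolution of the product with $K^k\varphi(K\cdot)$, where $\varphi$ is smooth and compactly supported, has integral one, and has vanishing moments of orders $1,\ldots,\lceil\beta\rceil$. Taylor's formula gives the first bound. It also bounds the derivatives of order $r$ of $g_{2K}-g_K$ by $C_rK^{r-\beta}$. These differences are supported in a fixed ball, so interpolation between integer orders gives $\|g_{2K}-g_K\|_{H^m}\le CK^{m-\beta}$. Since $\|g_1\|_{H^m}\le C$, summing over dyadic scales and using (a) completes the proof. $\square$

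PROOF OF COROLLARY 1. By Proposition 1 and the definition of $V$, for any functions $\tilde g_j$,

$$\mathcal R\le C\Big\{\Big\|\sum_j(\tilde g_j-g_j)(U_j\,\cdot)\Big\|_n^2+\xi^2\sum_j\big(V(\tilde g_j)/\xi\big)^{\gamma_{k_j}}+\xi^2\Big\}. \tag{6}$$

Consider one component and drop its index. Put $K=\xi^{-2/(2\beta+k)}\ge1$. Since $\gamma=2k/(2m+k)$,

$$\xi^2(K^{m-\beta}/\xi)^\gamma=\xi^2K^k=K^{-2\beta}=(\xi^2)^{2\beta/(2\beta+k)} . \tag{7}$$

If $V(g)\le R$, take $\tilde g=g$. If $\beta\le k/2$, take $\tilde g=g_K$ from Lemma 3.

In the remaining case, $k/2<\beta<m$. The condition $\beta>k/2$ is equivalent to $(m-\beta)\gamma/(1-\gamma)<2\beta$. Choose $a$ strictly between these two numbers. Let $B_l$ be independent Bernoulli variables with means $2^{-al}$, and put

$$\tilde g=g_K+\sum_{l\ge1}2^{al}B_l\,(g_{2^lK}-g_{2^{l-1}K}).$$

The sum is almost surely finite. At every point of the ball, $\tilde g$ has mean $g$ and variance at most

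$$C\sum_{l\ge1}2^{al}(2^lK)^{-2\beta}\le CK^{-2\beta}.$$

Since $V^\gamma$ is subadditive,

$$\mathbb EV(\tilde g)^\gamma\le CK^{(m-\beta)\gamma}\sum_{l\ge0}2^{-al(1-\gamma)+l(m-\beta)\gamma}\le CK^{(m-\beta)\gamma}.$$

Make these choices independently over $j$, and take expectations in (6). The variances add. Only the $J_0$ components with $\beta_j\le k_j/2$ are biased, and their total squared bias is at most $J_0\sum_jC_jK_j^{-2\beta_j}$. Now use (7) and $\xi\le1$. $\square$

PROOF OF COROLLARY 2. A branch of (4) has rank one and strength $v_j=|c_jc_j'||u_j|\sum_i|a_{ji}w_{ji}|$. By the inequality of arithmetic and geometric means, its sum of squared weights is at least $5v_j^{2/5}$, with equality after rescaling. The penalty therefore reduces to $5C_0\xi^2N_\xi(f)$. This is (3) for rank one, with $\lambda=5C_0\xi^2/A(5)$. Apply Theorem 1 and Corollary 1, whose proof uses only the ranks present in $f^0$. Here $J_0=0$, and for $\beta=2$ Taylor's formula gives $V(g_j)\le C$. $\square$

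## APPENDIX B: THE RATE AT OTHER DEPTHS

We first bound how much noise a network of a given size can fit, and then show that this bound is attained up to logarithms. Next we construct a target which small networks cannot approximate. Combining these facts proves Theorem 2.

Constants may now depend on $d$, $k$, $L$ and $\beta$, and $n$ is large. By scaling, Lemmas 1–3 apply on any fixed bounded domain, with changed constants. Put

$$\ell=\log n,\qquad q=2/L,\qquad m=m_k,\qquad s=(\Lambda-1)/2.$$

Note that $\Lambda>2$. Moreover, $\Lambda'=\Lambda$ for $L\le L^*$, and $\Lambda'=L$ otherwise.

The *size* of a network is $M=(\sum_jv_j^q)^{1/q}$, which is at least $\sum_jv_j$. By Proposition 1, after a change of scale in $\lambda$, the estimator minimizes $\mathcal E(f)+\lambda M^q$. Define

$$G(M)=\min\{1,(M/n^s)^{2/\Lambda}\},\qquad K_n=n^{s/(m+\beta(\Lambda'-1))}.$$

Then $K_n^{-2\beta}=n^{-r(L)}$ and $0<r(L)<1$.

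**B.1. The effective number of units.**

LEMMA 4. *For every $t>0$, the branches of a network $f$ of size $M$ can be regrouped so that $N_t(f)\le2(M/t)^{2/\Lambda}$.*

PROOF. By homogeneity, take $t=1$. If $L\ge L^*$, then $q\le\gamma_k=2/\Lambda$, so $\sum_jv_j^{\gamma_k}\le M^{\gamma_k}$.

Let $L<L^*$. Define $K>0$ by $K^d=M^{2/\Lambda}$, and put $\bar v=K^{k+3/2}$. Since $d\Lambda=2k+3+(d-k)L$, we have $(M/\bar v)^q=K^{d-k}$. As $\gamma_k<q\le1$,

$$\sum_{v_j>\bar v}v_j^{\gamma_k}\le(M/\bar v)^q\,\bar v^{\gamma_k}=K^d,\qquad \sum_{v_j\le\bar v}v_j\le(M/\bar v)^q\,\bar v=K^{d+3/2}.$$

Merge the branches in the second sum into one branch of rank $d$. It contributes at most $K^{(d+3/2)\gamma_d}=K^d$. $\square$

We record two consequences. First, with probability tending to one, for all networks and all $\kappa\ge1/2$,

$$2|(\varepsilon,f-f^0)_n|\le\kappa\|f-f^0\|_n^2+C\ell\big(\kappa^{2/\Lambda-1}G(M)+1/n\big). \tag{8}$$

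For $M\le n^s$, this follows from Lemmas 1 and 4. For $M>n^s$, it follows from the Cauchy–Schwarz inequality on the event $\|\varepsilon\|_n^2\le2$.

Second, for every probability measure $\mu$ on the cube and every $N\ge6$, there is a $u\in\mathcal G_N$ with

$$\|u-f\|_\mu\le CMN^{-s}. \tag{9}$$

To see this, choose $t$ with $1+10(M/t)^{2/\Lambda}=N/3$, and apply Markov's inequality to both bounds of Lemma 2. For a single branch of rank $k$ and strength $v$, the same argument gives the bound $CvN^{-m/k}$.

**B.2. Fitting the noise.**

LEMMA 5. *Let $\chi=c/\ell^2$, with $c>0$ sufficiently small. With probability tending to one, for all $M\ge0$,*

$$\inf\big\{2\|f\|_n^2-2(\varepsilon,f)_n:\ f\text{ has size at most }M\big\}\le1/n-\chi G(M).$$

PROOF. Let $d'=d$ if $L<L^*$, and $d'=k$ otherwise. Let $K$ be a power of two such that $N=K^{d'}$ lies in $[\ell,n]$. Consider the $N$ frequencies

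$$\zeta=(j,\ j_1l/K,\ 0)\in\mathbb R^d,\qquad j\in\{K,\ldots,2K-1\}^k,\quad l\in\{0,\ldots,K-1\}^{d'-k}.$$

Define

$$z_\zeta=\frac1n\sum_i\varepsilon_i\exp(-2\pi\mathrm i\,\zeta\cdot x_i),\qquad g(x)=\operatorname{Re}\sum_\zeta z_\zeta\exp(2\pi\mathrm i\,\zeta\cdot x).$$

The vector of values of $g$ is $W\varepsilon$, where $W_{ii'}=n^{-1}\sum_\zeta\cos(2\pi\zeta\cdot(x_i-x_{i'}))$. We have $\operatorname{tr}W=N$ and $(\varepsilon,g)_n=\varepsilon^TW\varepsilon/n=|z|^2$. Separating the diagonal entries from the others gives

$$\mathbb E\operatorname{tr}W^2\le\frac{N^2}n+\sum_{\zeta,\zeta'}\prod_{a=1}^{d'}\min\{1,|\zeta_a-\zeta_a'|^{-2}\}\le CN .$$

For the last step, fix $\zeta$ and sum first over $l'$ and then over $j'$. Each coordinate then runs through an arithmetic progression with step at least one.

Given the design, $\varepsilon^TW\varepsilon$ has mean $N$ and variance $2\operatorname{tr}W^2$. Also, $\mathbb E\|g\|_n^2\le CN/n$. By the inequalities of Chebyshev and Markov,

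$$\frac N{2n}\le|z|^2\le\frac{2N}n,\qquad\|g\|_n^2\le\frac{\ell^2N}n, \tag{10}$$

except with probability $C/N+C/\ell^2$. These probabilities sum to $O(1/\ell)$ over all admissible $K$.

For fixed $l$, the corresponding part of $g$ is a trigonometric polynomial with frequencies $j$ in the $k$ variables

$$y=\Big(x^{(1)}+\sum_al_ax^{(k+a)}/K,\ x^{(2)},\ldots,x^{(k)}\Big).$$

The map $x\mapsto y$ has rank $k$ and bounded norm. Let $z^{(l)}$ be the coefficient vector of this polynomial. After multiplication by a fixed smooth cutoff, the polynomial has $H^m$-norm at most $CK^m|z^{(l)}|$. By Lemma 3(a), it is a uniform limit, up to constants, of branches of rank $k$ and strength at most $CK^m|z^{(l)}|$. By Hölder's inequality and (10), $g$ is therefore a uniform limit of networks of size at most

$$CK^m(K^{d'-k})^{(L-1)/2}|z|\le CK^{(2k+3+(d'-k)L)/2}n^{-1/2}=CN^{\Lambda/2}n^{-1/2}.$$

If $nG(M)<\ell^2$, the zero network proves the lemma. Otherwise, take the largest $K$ with $N\le c'nG(M)$, where $c'$ is a small constant. This $K$ is admissible, and the last display is at most $M$. By (10), the function $f=g/(4\ell^2)$ satisfies

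$$2\|f\|_n^2-2(\varepsilon,f)_n\le-\frac{N}{8\ell^2n}\le-\chi G(M).\qquad\square$$

**B.3. A target which needs a large network.**

LEMMA 6. *Fix $a>0$, and let $K=\lceil\ell^aK_n\rceil$ and $\tau=c_1K^{-\beta}$. There is an $f^0\in\mathcal H$ with $|f^0|\le\tau$ such that, with probability tending to one, every network of size at most*

$$M_0=c_2\,\tau K^m\ell^{-m/k}$$

*satisfies $\|f-f^0\|_n>c_3\tau$. The constants $c_1,c_2,c_3\in(0,1)$ do not depend on $a$.*

PROOF. Consider the grid of points $z/K$, $z\in\{0,\ldots,K-1\}^k$, and let $N_1=\lfloor cK^k/\ell\rfloor$. By (F1), applied first to the gates and then to the coefficients, the $k$-variate functions in $\mathcal G_{N_1}$ have at most

$$(K^k+1)^{2(k+1)N_1}\le\exp(K^k/16)$$

positivity patterns on the grid, provided that $c$ is small. By Hoeffding's inequality, a uniformly random sign vector is within Hamming distance $K^k/4$ of a given pattern with probability at most $\exp(-K^k/8)$. Hence there are signs $\omega_z$ such that every $u\in\mathcal G_{N_1}$ has $|u(z/K)-\tau\omega_z|\ge\tau$ on at least a quarter of the grid.

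Let $h$ be a constant plus a $k$-variate branch of strength at most $M_0$. By the single-branch form of (9), $h$ is within $CM_0N_1^{-m/k}\le\tau/8$ of some $u\in\mathcal G_{N_1}$ in root mean square on the grid, provided that $c_2$ is small. Then $|h-u|\ge\tau/2$ on at most one sixteenth of the grid. Therefore,

$$|h(z/K)-\tau\omega_z|\ge\tau/2\quad\text{on at least one eighth of the grid.} \tag{11}$$

Let $\psi$ be smooth, compactly supported in $(0,1)^k$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^k$. Write $x=(x',x'')$ with $x'\in[0,1]^k$, and put

$$f^0(x)=\tau\sum_z\omega_z\psi(Kx'-z).$$

The supports are disjoint, so $f^0\in\mathcal H$ for small $c_1$. Let $f$ have size at most $M_0$. For $y\in[1/4,3/4]^k$ and fixed $x''$, the function $h=f(\,\cdot+y/K,x'')$ has strength at most $\sum_jv_j\le M_0$. Integrating (11) over $y$ and $x''$ gives

$$P(|f-f^0|\ge\tau/2)\ge2^{-k-3},$$

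where $P$ is the uniform law on the cube.

It remains to pass to the empirical measure $P_n$. Use (9) with $\mu=(P+P_n)/2$ and $N_2=\lfloor n/\ell^2\rfloor$. It gives a $u\in\mathcal G_{N_2}$ with

$$\|u-f\|_\mu\le CM_0N_2^{-s}=o(\tau),$$

because $K_n^m/n^s$ is a negative power of $n$. By (F1), the sets $\{|u-f^0|>\tau/4\}$, $u\in\mathcal G_{N_2}$, cut out at most $\exp(CN_2\ell)=\exp(o(n))$ subsets of any $n$ points. By the Vapnik–Chervonenkis inequality, $P_n-P$ tends to zero in probability, uniformly over these sets. Consequently, uniformly in $f$,

$$P_n(|f-f^0|>\tau/8)\ge P_n(|u-f^0|>\tau/4)-o(1)\ge P(|f-f^0|\ge\tau/2)-o_{\mathbb P}(1).$$

The lemma follows. $\square$

**B.4. Proof of Theorem 2.** For (i), put $\delta=K_n^{-\beta}$ and $M_n=K_n^{m-\beta}=n^s\delta^{\Lambda'}$. Since $2/\Lambda'\le\min(2/\Lambda,q)$,

$$G(M)\le(M/n^s)^{2/\Lambda'}=\delta^2(M/M_n)^{2/\Lambda'}\le\delta^2\big(1+(M/M_n)^q\big).$$

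Take $\lambda=C\ell\delta^2/M_n^q$ with $C$ large. By (8) with $\kappa=1/2$, every network satisfies

$$\big|\mathcal E(f)-\|f-f^0\|_n^2\big|\le\tfrac12\|f-f^0\|_n^2+\lambda M^q+C\ell\delta^2 .$$

Lemma 3(b) supplies a network with one branch, error at most $C\delta$ and size at most $C\ell M_n$. Comparing $\hat f$ with this network gives $\|\hat f-f^0\|_n^2\le C\ell^2\delta^2$, which proves (i).

For (ii), take $f^0$ from Lemma 6, with $a$ to be chosen last. We work on the intersection of the events in (8), Lemma 5 and Lemma 6. None of them involves $\lambda$. Suppose that for some $\lambda>0$, a solution $\hat f$ has $\|\hat f-f^0\|_n\le c_3\tau$. Its size $M$ then exceeds $M_0$. We shall derive an upper bound on $M$ which contradicts this.

Note that $\ell/n=o(\tau^2)$, and that $\tau$ is smaller than every fixed negative power of $\ell$. Since $\Lambda>2$, we can choose $\kappa$ to be a power of $\ell$, not depending on $a$, such that $C\ell\kappa^{2/\Lambda-1}\le\chi/4$ in (8). Then

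$$\mathcal E(\hat f)\ge-(\kappa+1)\tau^2-\chi G(M)/4 .$$

Applying (8) to the zero network, with $1$ in place of $\kappa$, gives $2|(\varepsilon,f^0)_n|\le\tau^2+C\ell/n$. Hence every network satisfies

$$\mathcal E(f)\le2\|f\|_n^2-2(\varepsilon,f)_n+3\tau^2+C\ell/n .$$

By Lemma 5 and the optimality of $\hat f$, we obtain for every $M'\ge0$

$$\lambda M^q+\chi G(M')\le\lambda(M')^q+\chi G(M)/4+2\kappa\tau^2 . \tag{12}$$

If $L\le L^*$, take $M'=M$ in (12). This gives $G(M)\le8\kappa\tau^2/\chi<1$.

If $L>L^*$, first take $M'=n^s$, so that $G(M')=1$. Since $G(M)\le1$ and $\kappa\tau^2=o(\chi)$, we get $\lambda n^{sq}\ge\chi/2$. Next take $M'=0$. Since $q<2/\Lambda$, we have $G(M)\le(M/n^s)^q$, and so

$$\frac\chi2(M/n^s)^q\le\lambda M^q\le\frac\chi4(M/n^s)^q+2\kappa\tau^2 .$$

In both cases, therefore,

$$(M/n^s)^{2/\Lambda'}\le8\kappa\tau^2/\chi .$$

Combining this with $M>M_0$ and $\tau=c_1K^{-\beta}$ yields

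$$K^{m+\beta(\Lambda'-1)}\le\ell^{c_4}n^s,$$

where $c_4$ does not depend on $a$. By the definitions of $K$ and $K_n$, the left-hand side is at least $\ell^{am}n^s$. For $a>c_4/m$, this is a contradiction. Thus every solution, for every $\lambda>0$, satisfies

$$\|\hat f-f^0\|_n^2>c_3^2\tau^2\ge c\,n^{-r(L)}\ell^{-2a\beta}.\qquad\square$$
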